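# Weak watermarks and the cube-root price of unknown mixing factors in recursive discrete distribution estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recursive distribution estimation with a known fraction of real samples in each batch, a watermark with a non-vanishing false negative rate multiplies the effective sample size by at most a constant. We show that it can be worth a polynomial factor when these fractions are unknown. Fix an alphabet of at least three symbols. Consider schedules in which every dyadic block of stages near $t$ has effective sample size at least of order $t^\mu$, where $\mu>1$, and no batch contributes more than $t^{\mu+\beta-1}$, where $0<\beta<1$. For known detectors with a bounded real-to-synthetic likelihood ratio, whose divergence $\chi_t^2$ follows a power law or is zero, we prove that the minimax rate of the $\ell_2^2$ loss over all stages is
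$$
t^{-\mu}\min\left\{t^\beta,\ 1+\frac{t^{1-\mu}}{\chi_t^2},\ (t\log t)^{1/3}\right\}.
$$
The formula extends to $2/3<\mu\le1$ under a bound on the batch sizes. For $\mu>1$, any fixed informative detector of this kind restores the rate $t^{-\mu}$ of a known schedule. Without a detector and for $\beta>1/3$, the price is of order $(t\log t)^{1/3}$, and partial masks with heavy-tailed amplitudes attain it.

## I. Introduction

A generative model that is retrained on public data will meet its own outputs there. Training on them can degrade the model [7], and a supply of fresh real samples only partly repairs the damage. For discrete distributions, Kanabar and Gastpar [2] showed that a batch of $n_t$ samples, each real with probability $\alpha_t$, is typically worth $n_t\alpha_t^2$ clean samples.

In [1], the same authors asked how much watermarks help. Let the detector output have law $Q_1$ on real samples and $Q_0$ on synthetic ones. Their bounds multiply the worth of a batch by $1+\chi^2(Q_1\|\alpha_tQ_1+(1-\alpha_t)Q_0)$. This is at most $1/\epsilon$ when $Q_0\ge\epsilon Q_1$, so they conclude that a watermark must have a vanishing false negative rate to improve the order of the loss.

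That analysis gives the estimator every mixing factor $\alpha_t$ in advance. In this work we withhold them, and the conclusion changes. A detector can be nearly useless on individual samples and still reveal which *batches* contain real data. We determine how much this is worth, as a function of the strength of the detector and the burstiness of the real data.

The lower bound has to account for the estimator's control over the synthetic samples. By releasing a slightly wrong distribution, it can make the informative batches stand out. We bound what such releases can reveal in terms of the loss they incur. For sufficiently bursty schedules and no watermark, a factor $(t\log t)^{1/3}$ is lost. A partial form of the masking procedure of [1] matches this bound, including the logarithm, on alphabets with at least three symbols. These rates hold under the power-law assumptions of Section II. For detectors of constant strength we also give an upper bound that holds for every schedule.

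### A. Notation

The simplex on $[1:k]$ is $\Delta_k$, with $k\ge2$ fixed, and its vertices are $e_1,\dots,e_k$. Components are written $p[x]$. The Euclidean norm is $\|\cdot\|$, and $\Pi$ is the Euclidean projection onto $\Delta_k$. We put $L_t=1+\log t$ and $I_j=[2^j:2^{j+1}-1]$. Constants $C$, and those hidden in $\mathcal O(\cdot)$, may depend on the known parameters of the problem. They never depend on $t$, on $p$, or on the unknown mixing factors.

### B. Related work

The sampling model, the effective sample size and masking come from [1], [2]. Amin et al. [4] also release a deliberately poor model to improve later data. Bakshi and Chakraborty [5] analyze estimators that ignore contamination, with and without a filter. Estimation of the watermarked proportion itself is studied in [6].

The closest work on unknown schedules is by Wang and Zhang [3, Section 6]. They study realizable classification with noisy self-generated labels. An unknown *nonincreasing* real share there adds a term to the sample requirement that grows as the square root of the logarithm of the number of samples. Their upper bound estimates block weights from a preliminary sample, and their lower bound hides the signal in a random set of scales. We use both ideas. Our contribution is the sharp dependence on the detector and on the estimator's own perturbations, for schedules that need not be monotone.

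We also use stochastic approximation [8], split-sample instruments [9], the second-moment method for sparse mixtures [10], and a standard kind of Hellinger bound for sequential experiments [12]. Hiding a few informative observations among many is also the theme of the subset-of-signals model [11].

## II. Problem Setup

### A. Sampling procedure

*Recursive estimation.* At stage $0$ the estimator sees $n_0\ge1$ independent samples from $p\in\Delta_k$ and releases $\hat P_0\in\Delta_k$. At stage $t\ge1$ it sees $n_t\ge2$ pairs $(X,W)$. Given the past, these are i.i.d. with law
$$
\alpha_t\,p\otimes Q_{1,t}+(1-\alpha_t)\,\hat P_{t-1}\otimes Q_{0,t}.
$$
Here $X$ is the sample and $W$ is the detector output, which takes finitely many values. The estimator then releases $\hat P_t\in\Delta_k$, using all its data and any private randomness. It knows the batch sizes and the detector laws. The schedule $\alpha=(\alpha_t)_{t\ge1}$, with values in $[0,1]$, is fixed in advance and unknown. We write
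$$
S_t=n_0+\sum_{i=1}^tn_i\alpha_i^2,\qquad \chi_t^2=\chi^2(Q_{1,t}\|Q_{0,t}).
$$

*Schedules.* Fix $\mu>2/3$ and $0<\beta<1$, and put $\lambda_t=n_t\alpha_t^2/t^\mu$. The class $\mathcal A$ consists of the schedules with
$$
\sum_{t\in I_j}\lambda_t\ge\frac12\quad(j\ge0),\qquad\qquad \lambda_t\le t^{\beta-1}\quad(t\ge1).
$$
The first condition gives $S_t=\Omega(t^\mu)$. The second lets a batch carry up to $t^\beta$ times its share under the even schedule $\lambda_t=1/t$.

*Assumptions.* Except in Theorem 3, we assume all of the following.

- **(A1)** $Q_{0,t}\ge\epsilon Q_{1,t}$ for a fixed $\epsilon>0$. This is the non-vanishing false negative condition of [1]. It implies $1+\chi_t^2\le1/\epsilon$.
- **(A2)** $\chi_t^2=\Theta(t^{-\omega})$ for some $\omega\ge0$, or $\chi_t^2\equiv0$. The latter is the unassisted setting, for which we put $\omega=\infty$.
- **(A3)** $n_t\ge t^{\mu+\beta-1}$. If $\mu\le1$, then also $n_t=\mathcal O(t^{3\mu-2}/L_t)$.

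For $\mu>1$ the batches may be arbitrarily large, so the fraction of real samples may vanish arbitrarily fast.

### B. Measuring performance

The worst-case loss of a sequence of estimators is
$$
R_t=\sup_{p\in\Delta_k,\ \alpha\in\mathcal A}E\|\hat P_t-p\|^2 .
$$
An estimator can spoil its early releases to benefit a later one, so we judge the whole sequence.

**Definition 1 (Minimax rate).** A sequence $\rho_t$ is the minimax rate if some sequence of estimators has $R_t=\mathcal O(\rho_t)$, and every such sequence has $\liminf_t R_t/\rho_t>0$.

## III. Main results

The bounds are stated in terms of one factor.

**Definition 2 (Price of an unknown schedule).** Let
$$
\theta=\min\{\beta,\ (1+\omega-\mu)_+\},\qquad \phi_t=\min\{t^\theta,\ (tL_t)^{1/3}\}.
$$

### A. Minimax bounds with weak watermarks

**Theorem 1 (Lower bound).** Let $\rho_t=\phi_tt^{-\mu}$. Every sequence of estimators with $R_t=\mathcal O(\rho_t)$ has $\liminf_tR_t/\rho_t>0$. In particular, none has $R_t=o(\rho_t)$. For estimators that are told the schedule, the same holds with $\rho_t=t^{-\mu}$.

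**Theorem 2 (Upper bound without masking).** There is a sequence of deterministic estimators with $R_t=\mathcal O(t^{\theta-\mu})$. If the schedule is known, there is one with $R_t=\mathcal O(t^{-\mu})$.

These estimators use the parameters of the class. With a detector of constant strength, no such knowledge is needed.

**Theorem 3 (Upper bound for arbitrary schedules).** Assume only (A1) and $\inf_t\chi_t^2>0$. One sequence of deterministic estimators satisfies
$$
E\|\hat P_t-p\|^2\le C\left(\frac1{S_t}+\frac t{S_t^2}\right)
$$
for every $p$, every schedule and every $t$. The constant depends only on $\epsilon$ and $\inf_t\chi_t^2$.

When $S_t\ge t$, this has the order of the bound in [1, Theorem 2], without knowledge of the mixing factors or that theorem's conditions on $n_t$. The second term cannot be dropped, by Theorem 1 with $\omega=0$, $2/3<\mu<1$ and $\beta=1-\mu$.

### B. Performance of the partially masked estimator

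*The masking process.* The estimator keeps a pre-release estimate $\tilde P_t$. It draws a uniform symbol $J$ and an independent amplitude $D\in[0,1]$, and releases
$$
\hat P_t=(1-D)\tilde P_t+De_J .
$$
The masks of [1] have amplitude $0$ or $1$. Ours have a truncated tail $\Pr\{D\ge z\}\propto1/z$. The next batch receives extra weight if it differs visibly from the release.

**Theorem 4 (Upper bound with partial masking).** Let $k\ge3$. There is a sequence of randomized estimators that ignores the detector and has $R_t=\mathcal O\big((tL_t)^{1/3}t^{-\mu}\big)$.

Theorem 2 matches Theorem 1 when $\theta\le1/3$, and Theorem 4 matches it when $\theta>1/3$.

**Corollary 5.** If $k\ge3$, or if $k=2$ and $\theta\le1/3$, the minimax rate is $\phi_tt^{-\mu}$. With a known schedule it is $t^{-\mu}$ for every $k\ge2$ and every $\omega$.

The proofs are in Appendices A and B.

## IV. Discussion

### A. Watermarking under unknown schedules

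Two detectors illustrate Corollary 5.

**Claim 1 (BSC).** Let $k\ge3$, $\mu>1$ and $\beta>1/3$. A binary symmetric detector with any fixed crossover probability in $(0,1/2)$ improves the minimax rate from $(tL_t)^{1/3}t^{-\mu}$ to $t^{-\mu}$.

Indeed, this detector satisfies (A1) and has $\omega=0$. The improvement is therefore polynomial even if the detector errs on 49% of the samples.

**Claim 2 (One-sided detector).** Let $k\ge3$, $n_t=2t^2$ for $t\ge1$, $\mu=3/2$ and $\beta=1/2$, so that $\alpha_t\le t^{-1/2}$. Suppose the detector never flags a real sample, and flags a synthetic one with probability $t^{-\omega}/2$. The minimax rates are as follows.

| Detector | Known schedule | Unknown schedule |
|---|---|---|
| $0\le\omega\le1/2$ | $t^{-3/2}$ | $t^{-3/2}$ |
| $1/2<\omega\le5/6$ | $t^{-3/2}$ | $t^{\omega-2}$ |
| $\omega>5/6$, or none | $t^{-3/2}$ | $t^{-7/6}(\log t)^{1/3}$ |

Here (A1) holds with $\epsilon=1/2$, and $\chi_t^2=1/(2t^\omega-1)$. For $0<\omega\le1/2$, the watermark removes the whole price although its false negative rate tends to one.

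### B. Masking estimators

*1) Where the cube root comes from.* The following heuristic guides the proofs. Put all the real data in a fraction $1/\phi$ of the batches, each with $n_t\alpha_t^2=u=\phi t^{\mu-1}$. Weighting all batches equally gives loss $\rho=\phi t^{-\mu}$. To recognize an informative batch, the estimator must release a distribution at squared distance about $L_t/u$ from $p$. It can afford this with probability $\rho u/L_t=\phi^2/(tL_t)$. The recognized batches then supply an effective sample size $t^\mu\phi^2/(tL_t)$. This exceeds $1/\rho$ only when $\phi^3>tL_t$.

*2) Heavy tails are necessary.* For $\mu>1$ and $\beta>1/3$, the error of an optimal unassisted estimator cannot be subgaussian at the scale of its loss.

**Proposition 1.** Let $\mu>1$ and $\omega=\infty$. No sequence of estimators satisfies
$$
\sup_{p,\ \alpha\in\mathcal A}E\exp\big(\|\hat P_t-p\|^2/\sigma_t^2\big)\le2\quad\text{for all }t
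$$
with $\sigma_t^2=o(t^{\min\{\beta,1/2\}-\mu})$.

*3) Cases left open.* For $k=2$ and $\theta>1/3$ we have no matching upper bound. Theorems 1 and 2 still give a polynomial gain from watermarking on binary alphabets. We also do not determine the rate for $\mu\le2/3$, or for $\mu\le1$ with batches larger than (A3) allows.

## Appendix A: Proof of the Lower Bound

### A. Useful lemmas

Let $h(P,P')=1-\sum\sqrt{PP'}$. This function is jointly convex and satisfies
$$
h(P^n,P'^n)\le\min\{1,nh(P,P')\},\qquad h(P,P')\le\frac12\sum\frac{(P-P')^2}{P}.
$$

**Lemma 6.** Let $\mathbf P,\mathbf P'$ be two laws of a random seed followed by finite-valued observations $O_0,\dots,O_t$. Suppose the seed has the same law under both. Let $H_i$ be the value of $h$ between the two conditional laws of $O_i$, given the seed and the earlier observations. If $\mathbf P\{\sum_iH_i\le10^{-3}\}\ge3/4$, then $\mathbf P\{A\}+\mathbf P'\{A^c\}\ge1/(2e)$ for every event $A$.

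*Proof.* Let $(1+Y_i)^2$, with $Y_i\ge-1$, be the conditional likelihood ratio of $\mathbf P'$ to $\mathbf P$ at step $i$. Under $\mathbf P$, the variable $Y_i$ has conditional mean $-H_i$ and conditional second moment at most $2H_i$.

Put $s=10^{-3}$ and $\tilde Y_i=Y_i\mathbf 1\{\sum_{j\le i}H_j\le s\}$. The indicator is determined before step $i$, so
$$
E\sum_i\tilde Y_i^2\le2s,\qquad E\Big|\sum_i\tilde Y_i\Big|\le s+\sqrt{2s}.
$$
By Markov's inequality, both random quantities are at most $1/4$ outside an event of probability $12s+4\sqrt{2s}<1/4$. So with probability at least $1/2$, the same bounds hold for the $Y_i$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the full likelihood ratio is at least $1/e$ on that event. The claim follows. ∎

The next lemma bounds the information in a batch that may or may not contain real data. Let $p$ be uniform and $p'=p+\delta(e_1-e_2)$, where $0<\delta\le1/k$. Fix a release $q\in\Delta_k$, numbers $a,\pi\in(0,1]$, and a detector satisfying (A1) with divergence $\chi^2$. Put
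$$
F_0=q\otimes Q_0,\qquad F_p=(1-a)F_0+a\,p\otimes Q_1,\qquad M_p=(1-\pi)F_0^n+\pi F_p^n,
$$
and define $F_{p'},M_{p'}$ in the same way. Write $u=na^2$, $d=\|q-p\|$ and $H=h(M_p,M_{p'})$.

**Lemma 7.**

(a) $H\le\pi\min\{1,kna\delta^2\}$.

(b) If $d\le1/(2k)$, then $H\le(2k/\epsilon)\pi u\delta^2$.

(c) If also $\pi\le1/2$, $u\chi^2\le C_0$ and $u\delta^2\le1$, then
$$
H\le C\pi^2u\delta^2e^{C_1ud^2},
$$
where $C_1=8k/\epsilon$ and $C$ depends only on $k,\epsilon,C_0$.

*Proof.* Convexity gives $H\le\pi\min\{1,nh(F_p,F_{p'})\}$ and $h(F_p,F_{p'})\le ah(p,p')\le ak\delta^2$. This proves (a).

If $d\le1/(2k)$, all components of $q$ are at least $1/(2k)$. Then $F_p[x,w]\ge\epsilon Q_1[w]/(2k)$, so $h(F_p,F_{p'})\le2ka^2\delta^2/\epsilon$. This proves (b).

For (c), discard detector outputs with $Q_0[w]=0$, which never occur. The functions $f=F_p/F_0-1$ and $f'=F_{p'}/F_0-1$ have mean zero under $F_0$. In the norm of $L^2(F_0)$,
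$$
\|f\|^2=a^2\big[\chi^2+(1+\chi^2)\chi^2(p\|q)\big],
$$
and similarly for $f'$. Therefore
$$
B:=\max\{\|f\|^2,\|f'\|^2\}\le a^2\Big[\chi^2+\frac{4k}\epsilon(d^2+2\delta^2)\Big],\qquad \|f-f'\|^2\le\frac{4k}\epsilon a^2\delta^2 .
$$
Expand $(F_p^n-F_{p'}^n)/F_0^n$ over subsets of the $n$ coordinates. Terms belonging to different subsets are orthogonal. Telescoping gives $\|f^{\otimes j}-f'^{\otimes j}\|^2\le j^2B^{j-1}\|f-f'\|^2$. Since $M_p\ge F_0^n/2$,
$$
H\le\pi^2\sum_{j=1}^n\binom nj\|f^{\otimes j}-f'^{\otimes j}\|^2\le\pi^2n\|f-f'\|^2(1+nB)e^{nB}.
$$
Using $1+nB\le e^{nB}$ proves (c). ∎

For $z\ge0$ and $\pi<1$ we have $\min\{\pi,\pi^2e^z\}\le\pi^2+\pi z/\log(1/\pi)$. This follows from convexity when $z\le\log(1/\pi)$ and is immediate otherwise. Under the hypotheses of (c), parts (b) and (c) thus give
$$
H\le C\delta^2\left(\pi^2u+\frac{\pi u^2d^2}{\log(1/\pi)}\right).\tag{1}
$$
The right side is linear in the loss $d^2$ of the preceding release. This is what lets us treat all masking strategies at once.

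### B. The lower bound for unknown schedules

*Proof of Theorem 1.* Suppose $R_t=\mathcal O(\rho_t)$. Constants below may depend on the constant in this hypothesis.

**The random schedule.** Let $i_0$ be a large power of two. For $1\le i<i_0$ take $\lambda_i=1/i$. For $i\ge i_0$, independently take $\lambda_i=\phi_i/i$ with probability $\pi_i=1/\phi_i$, and $\lambda_i=0$ otherwise. An informative batch then has
$$
n_i\alpha_i^2=u_i:=\phi_ii^{\mu-1},\qquad \alpha_i=a_i:=\sqrt{u_i/n_i}.
$$
Since $\phi_i\le i^\beta$, we have $\lambda_i\le i^{\beta-1}$, and $a_i\le1$ by (A3).

The sum of the $\lambda_i$ over $I_j$ has mean at least $\log2>1/2$. Its variance is at most $\sum_{i\in I_j}\phi_i/i^2=\mathcal O(2^{-j/2})$. By Chebyshev's inequality and a union bound, the event $\mathcal E=\{\alpha\in\mathcal A\}$ has probability at least $0.99$ when $i_0$ is large.

**The information in each stage.** Fix a large $t$, and put $\delta^2=\gamma\rho_t$ for a small constant $\gamma\in(0,1]$. Let $\mathbf P,\mathbf P'$ be the laws of the estimator's seed and the batches up to stage $t$ under $p,p'$, averaged over the schedule. Expectations below are under $p$ and the random schedule.

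Each $\alpha_i$ is independent of everything observed before stage $i$. For $i\ge i_0$, the conditional laws of batch $i$ are therefore those of Lemma 7, with $q=\hat P_{i-1}$. The distance $d_i=\|\hat P_{i-1}-p\|$ satisfies
$$
E[d_i^2\mathbf 1_{\mathcal E}]\le R_{i-1}\le C\rho_i.\tag{2}
$$

First consider the event $d_i\le1/(2k)$. If $\theta=0$, then $\pi_i=1$, and Lemma 7(b) gives $H_i\le C\delta^2/(i\rho_i)$.

If $\theta>0$, we check the hypotheses of (1). For large $i_0$ we have $\pi_i\le1/2$ and $\log(1/\pi_i)\ge L_i/C$. Next, $u_i\chi_i^2$ is bounded because $\theta\le1+\omega-\mu$. Finally, for $i\le t$,
$$
u_i\delta^2\le\phi_t^2\max\{t^{-1},t^{-\mu}\}\longrightarrow0
$$
because $\mu>2/3$. By (1) and (2), this event contributes to $E[H_i\mathbf 1_{\mathcal E}]$ at most
$$
C\delta^2\left(\pi_i^2u_i+\frac{\pi_iu_i^2\rho_i}{L_i}\right)=\frac{C\delta^2}{i\rho_i}\left(1+\frac{\phi_i^3}{iL_i}\right)\le\frac{2C\delta^2}{i\rho_i}.\tag{3}
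$$

By (2), the event $\mathcal E\cap\{d_i>1/(2k)\}$ has probability at most $C\rho_i$. Apply Lemma 7(a) on it, noting that $\rho_i\pi_i=i^{-\mu}$. The stages before $i_0$ contribute $\mathcal O(\delta^2)=o(1)$, also by Lemma 7(a). Hence
$$
E\Big[\mathbf 1_{\mathcal E}\sum_{i=0}^tH_i\Big]\le C\delta^2\sum_{i=i_0}^t\frac1{i\rho_i}+C\sum_{i=i_0}^ti^{-\mu}\min\{1,kn_ia_i\delta^2\}+o(1).\tag{4}
$$

**Summing over stages.** For large $i$, the sequence $1/\rho_i$ is a positive power of $i$ times a power of $L_i$. Thus $\sum_{i\le t}1/(i\rho_i)\le C/\rho_t$, and the first term in (4) is at most $C\gamma$.

If $\mu>1$, the second term tends to zero by dominated convergence, since $\delta\to0$. If $\mu\le1$, assumption (A3) gives
$$
i^{-\mu}n_ia_i=i^{-\mu}\sqrt{n_iu_i}\le\frac C{i\rho_i}\sqrt{\frac{\phi_i^3}{iL_i}}\le\frac C{i\rho_i},
$$
so the second term is at most $C\gamma$ as well.

Choose $\gamma$ so that (4) is at most $10^{-4}$ for all large $t$. Then $\mathbf P\{\sum_iH_i>10^{-3}\}\le0.01+0.1$, and Lemma 6 applies. Take $A=\{\|\hat P_t-p\|\ge\|\hat P_t-p'\|\}$. The loss is at least $\delta^2/2$ on $A$ under $p$, and on $A^c$ under $p'$. Removing $\mathcal E^c$ under each hypothesis gives
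$$
2R_t\ge\frac{\gamma\rho_t}2\left(\frac1{2e}-0.02\right),
$$
which proves the first assertion.

For a known schedule, run the case $\theta=0$ of the argument with $\phi_i\equiv1$. It uses only the deterministic schedule $\lambda_i=1/i$, so disclosing the schedule changes nothing. ∎

*Proof of Proposition 1.* Suppose such estimators exist. Repeat the preceding proof with $\phi_t=t^{\min\{\beta,1/2\}}$ and $\rho_t=\phi_tt^{-\mu}$. Jensen's inequality gives $R_t\le\sigma_t^2=o(\rho_t)$, so (2) holds. The variance bound for the schedule is unchanged, and $u_i\delta^2\le\phi_t^2/t\le1$ for $i\le t$.

Moreover, $u_i\sigma_{i-1}^2=o(\phi_i^2/i)=o(1)$. For large $i_0$ and all $i\ge i_0$, this gives $E[e^{C_1u_id_i^2}\mathbf 1_{\mathcal E}]\le2$. Lemma 7(c) now yields the bound $C\delta^2/(i\rho_i)$ in place of (3). The rest of the proof for $\mu>1$ shows that $\liminf R_t/\rho_t>0$, a contradiction. ∎

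## Appendix B: Proofs of the Upper Bounds

### A. Useful lemmas

**Lemma 8.** Let $\rho_t=\psi_tt^{-\mu}$, where $\psi_t>0$ is nondecreasing and $\psi_{2t}\le2\psi_t$. Let $\alpha\in\mathcal A$ and $v_t\in[0,2]$. Suppose that for $t\ge t_0$,
$$
v_t\le(1-\kappa_t)v_{t-1}+B\rho_t(\kappa_t+1/t),\qquad 2\mu\lambda_t\le\kappa_t\le1 .
$$
Then $v_t\le C\rho_t$, with $C$ depending only on $B,\mu,t_0$ and $\psi$.

*Proof.* Take $2^j\ge t_0$ and put $\bar\rho_j=\max_{t\in I_j}\rho_t$. For $t\in I_j$, the quantity $w_t=(v_t-B\bar\rho_j)_+$ satisfies $w_t\le(1-\kappa_t)w_{t-1}+B\bar\rho_j/t$. Since $\sum_{I_j}1/t\le1$ and $\sum_{I_j}\kappa_t\ge\mu$,
$$
v_t\le v_{2^j-1}+2B\bar\rho_j\quad(t\in I_j),\qquad v_{2^{j+1}-1}\le e^{-\mu}v_{2^j-1}+2B\bar\rho_j .
$$
We have $\bar\rho_j\le2^\mu\bar\rho_{j+1}$ and $(2/e)^\mu<1$, so the second inequality keeps $v_{2^j-1}/\bar\rho_j$ bounded. The first then finishes the proof, because $\bar\rho_j\le2^{\mu+1}\rho_t$ on $I_j$. ∎

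**Lemma 9.** Let $k\ge3$, $x\in\Delta_k$ and $\zeta\in\mathbb R^k\setminus\{0\}$. There is a symbol $j$ such that $y=e_j-x$ satisfies
$$
\|\zeta-zy\|\ge z/2\quad\text{for all }z\ge0,\qquad\qquad \|\Gamma\zeta\|^2\ge\|\zeta\|^2/6,
$$
where $\Gamma$ is the orthogonal projection onto $y^\perp$.

*Proof.* The scatter matrix of $e_1,e_2,e_3$ about their centroid is an orthogonal projection of rank two. Their squared distances to any line therefore sum to at least $2-1=1$. Choose $e_j$ at squared distance at least $1/3$ from the line $x+\mathbb R\zeta$. This gives the first inequality.

If $\vartheta$ is the angle between $y$ and $\zeta$, then $\|y\|^2\sin^2\vartheta\ge1/3$ and $\|y\|^2\le2$. So $\sin^2\vartheta\ge1/6$, which is the second inequality. ∎

All our estimators start from the empirical distribution of batch $0$. They use two disjoint halves of each later batch, each of size $\lfloor n_t/2\rfloor\ge n_t/3$. Let $\bar P,\bar P'$ be the empirical distributions of the samples in the two halves, and put $c=c_t=\sqrt{n_t}\,\alpha_t$. Then
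$$
\begin{aligned}
Z&:=\sqrt{n_t}(\bar P-\hat P_{t-1})=c(p-\hat P_{t-1})+\xi,\\
Z'&:=\sqrt{n_t}(\bar P'-\hat P_{t-1})=c(p-\hat P_{t-1})+\xi'.
\end{aligned}
$$
Given the past, the halves are independent, and $\xi,\xi'$ are centered with $E\|\xi\|^2,E\|\xi'\|^2\le3$. For $\alpha\in\mathcal A$ we have $c^2=\lambda_tt^\mu\le t^{\mu+\beta-1}$. Fix $K=\max\{96,4\mu\}$.

### B. Proofs of the watermarking upper bounds

When $\chi_t^2>0$, define the score
$$
s_t(w)=\frac1{\chi_t^2}\left(\frac{Q_{1,t}[w]}{Q_{0,t}[w]}-1\right).
$$
Whatever the past, $W$ has law $\alpha_tQ_{1,t}+(1-\alpha_t)Q_{0,t}\le Q_{0,t}/\epsilon$. Thus $Es_t(W)=\alpha_t$ and $Es_t(W)^2\le1/(\epsilon\chi_t^2)$. Let $V_t$ and $V_t'$ be $\sqrt{n_t}$ times the average score in the first and second half. Each has mean $c_t$ and variance at most $3/(\epsilon\chi_t^2)$.

*Proof of Theorem 2.* Release $\hat P_t=\Pi(\hat P_{t-1}+GZ')$, where the weight $G$ is a constant or a function of $V_t$. Projection does not increase the distance to $p$, so $v_t=E\|\hat P_t-p\|^2$ satisfies
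$$
v_t\le(1-2c\,EG+c^2EG^2)\,v_{t-1}+3EG^2.\tag{5}
$$
In each of the following cases we apply Lemma 8 with $\kappa_t=K\lambda_t$, which is at most $1$ for large $t$.

*Known schedule.* Take $G=Kct^{-\mu}$. The coefficient in (5) is $(1-K\lambda_t)^2$, and $G^2=K^2\lambda_tt^{-\mu}$. Hence $v_t=\mathcal O(t^{-\mu})$.

*The case $\theta=\beta$.* Take $G=Kt^{(\beta-1-\mu)/2}$. The bound on $c$ gives $K\lambda_t\le Gc\le Kt^{\beta-1}$, so the coefficient is at most $1-K\lambda_t$ for large $t$. Also $G^2=K^2t^{\beta-\mu}/t$. Hence $v_t=\mathcal O(t^{\beta-\mu})$.

*The case $\theta=(1+\omega-\mu)_+$.* Here $\omega<\mu$, because $\theta<1$. Take $G=KV_tt^{-\mu}$. Then $c\,EG=K\lambda_t$ and
$$
EG^2\le K^2\big(\lambda_tt^{-\mu}+Ct^{\omega-2\mu}\big)\le Ct^{\theta-\mu}(\lambda_t+1/t).
$$
Also $c^2EG^2\le K^2\lambda_t(\lambda_t+Ct^{\omega-\mu})\le K\lambda_t$ for large $t$. Hence $v_t=\mathcal O(t^{\theta-\mu})$. ∎

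*Proof of Theorem 3.* Write $Z_i',\xi_i'$ for $Z',\xi'$ at stage $i$, and define
$$
N_t=n_0\hat P_0+\sum_{i=1}^tV_i\big(Z_i'+V_i'\hat P_{i-1}\big),\qquad \hat S_t=n_0+\sum_{i=1}^tV_iV_i' .
$$
Release $\Pi(N_t/\hat S_t)$ if $\hat S_t>0$, and the uniform distribution otherwise.

The variables $V_i,V_i'$ are independent and have bounded variances. So $E\hat S_t=S_t$ and $\operatorname{var}\hat S_t\le C(S_t+t)$. Furthermore,
$$
N_t-\hat S_tp=n_0(\hat P_0-p)+\sum_{i=1}^tV_i\big[\xi_i'+(V_i'-c_i)(\hat P_{i-1}-p)\big].
$$
Given the past and $V_i$, the bracket is centered and has bounded second moment. The summands are therefore orthogonal, and $E\|N_t-\hat S_tp\|^2\le C(S_t+t)$. Since the loss never exceeds $2$, Chebyshev's inequality gives
$$
E\|\hat P_t-p\|^2\le\frac{4E\|N_t-\hat S_tp\|^2}{S_t^2}+2\Pr\{\hat S_t<S_t/2\}\le\frac{C(S_t+t)}{S_t^2}.\qquad∎
$$

### C. Proof of the partial masking upper bound

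*Proof of Theorem 4.* Let $\rho_t=(tL_t)^{1/3}t^{-\mu}$. For stage $t$ set
$$
\tau=\sqrt{12kL_t},\quad c_*=t^{\mu/2-1/3}L_t^{1/6},\quad g=Kc_*t^{-\mu},\quad \eta=\tau t^{-\mu/2},\quad b=36kKt^{-\mu/2}.
$$

**The estimator.** At the end of stage $t-1$, draw independent uniform variables $J\in[1:k]$ and $U\in(0,1)$. Put
$$
D=\min\{b/U,\ 3\tau/c_*,\ 1\},\qquad y=e_J-\tilde P_{t-1},
$$
and release $\hat P_{t-1}=\tilde P_{t-1}+Dy$. Let $\Gamma$ be the orthogonal projection onto $y^\perp$. After batch $t$ arrives, set
$$
T=\mathbf 1\{\|Z\|\ge\tau\},\qquad \tilde P_t=\Pi\big(\tilde P_{t-1}+gZ'+\eta T\,\Gamma Z'\big).
$$

The quantities $gc$, $\eta c$, $bc$, $\lambda_t$ and $\tau/c_*$ tend to zero uniformly over $\mathcal A$. We take $t$ large throughout. Since $\Pr\{D\ge z\}\le b/z$,
$$
ED^2\le6b\tau/c_*=\mathcal O(\rho_t),\qquad g^2=K^2\rho_t/t.\tag{6}
$$
Hoeffding's inequality and a union bound over the $k$ components give, for every release,
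$$
\Pr\{\|\xi\|>\tau/2\}\le2ke^{-2L_t}\le k/t^2.\tag{7}
$$

**One update.** Condition on the history before $J$ and $U$ are drawn, and put $\zeta=p-\tilde P_{t-1}$. Since $Z'=c(\zeta-Dy)+\xi'$ and $\Gamma y=0$, the error before projection is
$$
\big[(1-gc)(I-\Gamma)\zeta+gcDy\big]+(1-gc-\eta cT)\Gamma\zeta-(gI+\eta T\Gamma)\xi' .
$$
The first two terms are orthogonal. The third is centered given $J$, $U$ and the first half. Apply convexity of the squared norm to the first term, and use $\|y\|^2\le2$ and $gc+\eta c\le1$. This gives
$$
E\|p-\tilde P_t\|^2\le(1-gc)\|\zeta\|^2-\eta c\,E\big[T\|\Gamma\zeta\|^2\big]+2gc\,ED^2+6g^2+6\eta^2ET.\tag{8}
$$

**The cost of the extra weight.** If $T=1$ and $\|\xi\|\le\tau/2$, then $c\|\zeta-Dy\|\ge\tau/2$. By (7) and Markov's inequality,
$$
6\eta^2ET\le\frac{6k\tau^2}{t^{\mu+2}}+48\lambda_t\|\zeta\|^2+96\lambda_tED^2.\tag{9}
$$
The first term is $\mathcal O(\rho_t/t)$.

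**The gain from the extra weight.** Suppose $c\ge c_*$ and $\zeta\ne0$. Let $j$ be the symbol given by Lemma 9 with $x=\tilde P_{t-1}$. Consider the event
$$
J=j,\qquad D\ge3\tau/c,\qquad \|\xi\|\le\tau/2 .
$$
On it, $\|Z\|\ge cD/2-\tau/2\ge\tau$, so $T=1$. Also $\|\Gamma\zeta\|^2\ge\|\zeta\|^2/6$.

Since $b\le3\tau/c\le3\tau/c_*\le1$, we have $\Pr\{D\ge3\tau/c\}=bc/(3\tau)$. By (7), the event has probability at least $bc/(6k\tau)$. Therefore
$$
\eta c\,E\big[T\|\Gamma\zeta\|^2\big]\ge\frac{\eta bc^2}{36k\tau}\|\zeta\|^2=K\lambda_t\|\zeta\|^2.\tag{10}
$$
This also holds trivially when $\zeta=0$.

**Conclusion.** If $c<c_*$, then $gc\ge K\lambda_t$. In every case, therefore,
$$
\kappa_t:=\tfrac12\big(gc+K\lambda_t\mathbf 1\{c\ge c_*\}\big)\ \ge\ \tfrac12K\lambda_t\ \ge\ \max\{48,2\mu\}\,\lambda_t ,
$$
and $gc\le2\kappa_t\le2$. Substitute (6), (9) and (10) into (8), and average over the history. The sequence $v_t=E\|\tilde P_t-p\|^2$ then satisfies
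$$
v_t\le(1-\kappa_t)v_{t-1}+C\rho_t(\kappa_t+1/t).
$$
Lemma 8 gives $v_t=\mathcal O(\rho_t)$, uniformly in $p$ and $\alpha\in\mathcal A$. By (6), the released estimate has loss
$$
E\|\hat P_{t-1}-p\|^2\le2v_{t-1}+4ED^2=\mathcal O(\rho_{t-1}).\qquad∎
$$
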